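\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Decentralized\\ Feature-Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ancelin, Bahmani, and Romberg proved $O(1/T)$ rates for a primal--dual method that fits a generalized linear model whose features are spread over a network. We give a short, self-contained proof of their theorem. Testing the iterations against one point, at which every agent holds the same multiple of the averaged residual, yields an inequality in which no network variable appears. The rates for Lipschitz and square root Lipschitz losses then take one scalar estimate each. The proof uses no convex conjugates, duality theorems, or differentiability. For square root Lipschitz losses we show that the original statement contains a misprinted factor, and we prove a bound that is stronger than the corrected one and holds from the first iteration.
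\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X\in\R^{n\times d}$ be a design matrix with rows $x_1^\T,\dots,x_n^\T$, and let $\ell_i=\ell(\cdot,y_i)\colon\R\to\R_{\ge0}$ be the convex loss attached to the $i$th response. The quantity to be minimized is the \emph{regularized empirical risk}
\[
F(\theta)=\Phi(X\theta)+r(\theta),\qquad\text{where}\quad \Phi(u)=\frac1n\sum_{i=1}^n\ell_i\big((u)_i\big).
\]
The columns of $X$ are divided among $m$ agents, so that $X=[X_1\ \cdots\ X_m]$ and $\theta=[\theta_1;\dots;\theta_m]$, where semicolons stack vectors. Agent $j$ holds $X_j$, and the responses are held by agent $1$ alone. The regularizer is $r(\theta)=\sum_j r_j(\theta_j)$, with each $r_j$ proper, closed, and convex. Messages travel along the edges of a connected undirected graph with Laplacian $L$.

Ancelin, Bahmani, and Romberg \cite{ABR21} applied the Chambolle--Pock algorithm to this problem and bounded the risk of the averaged iterate. Their proof starts from the saddle-point gap estimate of \cite{CP16} and maximizes over all $m$ dual vectors, using a lemma on infimal convolutions. This evaluates the loss at the first agent's local prediction and leaves $m-1$ quadratic penalties. Most of the remaining work goes into trading these penalties for the true prediction, once for each class of losses.

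That work can be avoided by giving all $m$ dual test vectors the same value. The Laplacian annihilates such a choice, so the true prediction appears at once. Taking the common value proportional to the averaged residual then gives one inequality for all convex losses.

Section~\ref{sec:algorithm} recalls the algorithm and Section~\ref{sec:convergence} states the theorem. Section~\ref{sec:example} shows by example that one factor in \cite{ABR21} must be corrected. The proof is in Section~\ref{sec:proof}.

\subsection{Related work}
Decentralized learning with distributed features is also studied by He, Bian, and Jaggi \cite{HBJ18} and by Alghunaim, Yan, and Sayed \cite{AYS20}, for other algorithms and under smoothness or strong convexity assumptions. The latter paper removes the network term from its optimality conditions by summing over the agents, which is the cancellation we use along the iterations. The closest work is \cite{ABR21} itself. We take from it the algorithm, the step sizes, and the primal half of our test point, including its norm bound.

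The ergodic rate of the algorithm is due to Chambolle and Pock \cite{CP11,CP16}. He and Yuan \cite{HY12} interpreted the method as a proximal point iteration for the matrix $M$ used below, and Lu and Yang \cite{LY23} turned this into a four-line proof of the gap estimate. Our telescoping step is theirs. The usual passage from the gap to the primal objective tests at a maximizing dual point; see \cite[(3.3)]{RC20}. It does not apply directly here, because the supremum over the dual variables is infinite unless the network constraints hold exactly. The shortest earlier route to the theorem that we know is therefore \cite{LY23} followed by all of \cite[Section~5]{ABR21}. Of that route we need only the telescoping step and the primal test point.

Our other ingredients also have precedents. The auxiliary variable $u_t$ comes from reading the algorithm as a linearized ADMM \cite{CP11,ST14}. Aligning a test multiplier with a residual is a standard device in constrained optimization \cite[Theorem~3.60]{Bec17}, and its quadratic version underlies the smoothed gap of \cite{TFC18}. Finally, our two scalar estimates are known lower bounds for the Moreau envelope. The Lipschitz one is classical, and the square root Lipschitz one appears in Zhou, Dai, Koehler, and Srebro \cite[Proposition~1]{ZDKS23}. Our contribution is to combine these devices so that the network is eliminated before any Lipschitz assumption is used. The proof relies on none of the cited results.

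\section{The primal--dual algorithm}\label{sec:algorithm}
Besides $\theta_j$, agent $j$ stores two vectors $v_j,\lambda_j\in\R^n$. Put $z=[\theta;v_1;\dots;v_m]$, $\lambda=[\lambda_1;\dots;\lambda_m]$, and $g(z)=r(\theta)$. Define two linear maps into $\R^{mn}$ by
\[
K=\frac1n\big[\,\diag(X_1,\dots,X_m)\quad L\otimes I\,\big],
\qquad
Eu=\frac1n[u;0;\dots;0]\quad(u\in\R^n).
\]
A subscript $t$ will always count iterations. Given step sizes $\tau,\sigma>0$, the method starts at $z_0=0$, $\lambda_0=0$ and computes, for $t\ge1$,
\begin{align}
z_t&=\prox_{\tau g}\big(z_{t-1}-\tau K^\T\lambda_{t-1}\big),\label{eq:z}\\
\lambda_{t-1/2}&=\lambda_{t-1}+\sigma K(2z_t-z_{t-1}),\label{eq:half}\\
u_t&=\argmin_{u\in\R^n}\ \Phi(u)+\frac1{2\sigma}\norm{\lambda_{t-1/2}-\sigma Eu}^2,\label{eq:u}\\
\lambda_t&=\lambda_{t-1/2}-\sigma Eu_t.\label{eq:lambda}
\end{align}
Here $\prox_{\tau g}(z')=\argmin_z\tau g(z)+\norm{z-z'}^2/2$, and $\norm\cdot$ is the Euclidean norm for vectors and the operator norm for matrices.

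These are the updates (9)--(13) of \cite{ABR21} in stacked form. The only difference is notational: the first agent's minimization is written in the variable $u$, which is $n/\sigma$ times the first block of $\lambda_{t-1/2}-\lambda$.

\section{Convergence guarantees}\label{sec:convergence}
The two loss models of \cite{ABR21} require, for some $\rho>0$, all $i$, and all $s,s'\in\R$, that
\begin{equation}
|\ell_i(s)-\ell_i(s')|\le\rho|s-s'|,\tag{Lip.}\label{eq:lip}
\end{equation}
or that
\begin{equation}
\big|\sqrt{\ell_i(s)}-\sqrt{\ell_i(s')}\big|\le\frac\rho2|s-s'|.\tag{sqrt-Lip.}\label{eq:sqrt}
\end{equation}
Let $\hat\theta$ minimize $F$, and let $R,\chi,\delta,D$ be positive constants with
\begin{equation}
\norm{\hat\theta}\le R,\qquad \norm X\le\chi,\qquad \norm{L^\dagger}\le\delta^{-1},\qquad \norm L\le D,\tag{bounds}\label{eq:bounds}
\end{equation}
where $L^\dagger$ is the pseudoinverse of $L$.

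\begin{thm}\label{thm:main}
Assume \eqref{eq:bounds}, set $B=R\sqrt{1+2\chi^2/\delta^2}$, and run \eqref{eq:z}--\eqref{eq:lambda} with
\[
\sigma=\frac{m^{1/2}n^{3/2}\rho}{(\chi+D)B},\qquad \tau=\frac{n^2}{(\chi+D)^2\sigma}.
\]
Write $\theta_t\in\R^d$ for the $\theta$-part of $z_t$. For any $T\ge1$, let
\[
\bar\theta=\frac1T\sum_{t=1}^T\theta_t,\qquad \eps=\frac{(\chi+D)B\rho}{(n/m)^{1/2}\,T}.
\]
If the losses satisfy \eqref{eq:lip}, then
\begin{equation}
F(\bar\theta)\le F(\hat\theta)+2\eps.\label{eq:rate-lip}
\end{equation}
If they satisfy \eqref{eq:sqrt}, then
\begin{equation}
\frac{\Phi(X\bar\theta)}{1+\eps}+r(\bar\theta)\le F(\hat\theta)+\eps,\label{eq:rate-signed}
\end{equation}
and in particular, when $r\ge0$,
\begin{equation}
F(\bar\theta)\le(1+\eps)\big(F(\hat\theta)+\eps\big).\label{eq:rate-sqrt}
\end{equation}
\end{thm}

The step sizes and the bound \eqref{eq:rate-lip} are exactly those of \cite[Theorem~1]{ABR21}. For square root Lipschitz losses, the argument in that paper assumes $T\ge2mn\rho^2/\sigma$, which means $\eps\le1/2$, and ends with the factor $1+2mn\rho^2/(T\sigma)$. Its conclusion is thus
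\begin{equation}
F(\bar\theta)\le(1+2\eps)\big(F(\hat\theta)+\eps\big).\label{eq:original}
\end{equation}
Inequality \eqref{eq:rate-sqrt} improves this factor and removes the restriction on $T$.

The printed statement \cite[(16)]{ABR21} differs from \eqref{eq:original} in two respects. First, it has $1+2\eps/(mn)$ in place of $1+2\eps$. This appears to be a slip in substituting $\sigma$, and Section~\ref{sec:example} shows that the bound is false with that factor. Second, it does not mention the condition $r\ge0$, which its proof uses. Some such condition is necessary. Subtracting a constant $c$ from $r$ leaves the iterates unchanged, but lowers the left side of \eqref{eq:original} by $c$ and the right side by $(1+2\eps)c$. Inequality \eqref{eq:rate-signed} covers regularizers of either sign.

\section{Numerical example}\label{sec:example}
This example concerns only the misprint and is not used in the proof. Take $m=2$ agents joined by an edge, each holding one feature, and $n=20000$ identical samples with $x_i=[0.01;0]$ and $y_i=100.01$. Use the loss $\ell(s,y)=(s-y)^2$, which satisfies \eqref{eq:sqrt} with $\rho=2$. Let $r_1$ be zero on $[-1,1]$ and $+\infty$ elsewhere, and let $r_2(s)=s^2$.

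Then $\hat\theta=[1;0]$, $F(\hat\theta)=10^4$, and $\norm X=\sqrt2$. We may take $R=1$, $\chi=4$, and $\delta=D=2$, which gives $B=3$ and $\eps=0.36/T\le1/2$. The first agent's coefficient is $0$ at $t=1$ and never exceeds $1$, so its average is at most $1-1/T$. Hence, for every $T\ge1$,
\[
F(\bar\theta)\ge\Big(100+\frac{0.01}T\Big)^2>10^4+\frac2T,
\]
whereas the printed bound equals
\[
\Big(1+\frac{\eps}{20000}\Big)(10^4+\eps)<10^4+2\eps=10^4+\frac{0.72}T.
\]
Infinite values of $r$ are not the cause. The finite choice $r_1(s)=3\max\{s-1,0\}$ has the same minimizer and the same first iterate, so it gives the same violation at $T=1$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Put
\[
w_t=[z_t;\lambda_t],\qquad
M=\begin{bmatrix}I/\tau&-K^\T\\-K&I/\sigma\end{bmatrix},\qquad
\bar u=\frac1T\sum_{t=1}^Tu_t,\qquad \xi=X\bar\theta-\bar u.
\]
We bound the average
\[
S=\frac1T\sum_{t=1}^T\inp{M(w_{t-1}-w_t),\,w_t-\hat w}
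\]
from below and from above, at a test point $\hat w=[\hat z;\hat\lambda]$ chosen as follows.

The blocks of $b=[\sum_{j\ge2}X_j\hat\theta_j;\,-X_2\hat\theta_2;\dots;-X_m\hat\theta_m]$ sum to zero, so $b$ lies in the range of $L\otimes I$, the graph being connected. Its first block has squared norm at most $\chi^2R^2$, and so do the other blocks together. Hence $\hat z=[\hat\theta;(L^\dagger\otimes I)b]$ satisfies
\begin{equation}
K\hat z=EX\hat\theta,\qquad\norm{\hat z}\le B.\label{eq:zhat}
\end{equation}
Let $\hat\lambda=[a;\dots;a]$ with $a=\rho^2\xi/(2\eps)$. This vector depends on $T$ but not on $t$. Since the columns of $L$ sum to zero,
\begin{equation}
\inp{\hat\lambda,Kz_t-Eu_t}=\tfrac1n\inp{a,X\theta_t-u_t}.\label{eq:lhat}
\end{equation}

\subsection{Lower bound for $S$}
The optimality conditions for \eqref{eq:z} and \eqref{eq:u} are
\[
p_t:=\frac{z_{t-1}-z_t}\tau-K^\T\lambda_{t-1}\in\partial g(z_t),\qquad E^\T\lambda_t\in\partial\Phi(u_t).
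\]
The definition of $p_t$, together with \eqref{eq:half} and \eqref{eq:lambda}, gives
\[
M(w_{t-1}-w_t)=[\,p_t+K^\T\lambda_t;\ Eu_t-Kz_t\,].
\]
In the $t$th term of $S$ the two copies of $\inp{\lambda_t,Kz_t}$ cancel. By \eqref{eq:zhat}, \eqref{eq:lhat}, and the two subgradient inequalities, that term is
\begin{align*}
&\inp{p_t,z_t-\hat z}+\inp{\lambda_t,Eu_t-K\hat z}+\inp{\hat\lambda,Kz_t-Eu_t}\\
&\qquad=\inp{p_t,z_t-\hat z}+\inp{E^\T\lambda_t,u_t-X\hat\theta}+\tfrac1n\inp{a,X\theta_t-u_t}\\
&\qquad\ge r(\theta_t)-r(\hat\theta)+\Phi(u_t)-\Phi(X\hat\theta)+\tfrac1n\inp{a,X\theta_t-u_t}.
\end{align*}
Averaging over $t$ and using the convexity of $r$ and $\Phi$, we get
\begin{equation}
S\ge r(\bar\theta)+\Phi(\bar u)-F(\hat\theta)+\frac{\rho^2\norm\xi^2}{2n\eps}.\label{eq:lower}
\end{equation}

\subsection{Upper bound for $S$}
We have $\norm K\le(\chi+D)/n=(\tau\sigma)^{-1/2}$, so $2|\inp{\lambda,Kz}|\le\norm z^2/\tau+\norm\lambda^2/\sigma$. Thus, for every $w=[z;\lambda]$, the quadratic form $Q(w)=\frac12\inp{Mw,w}$ obeys
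\[
0\le Q(w)\le\frac{\norm z^2}\tau+\frac{\norm\lambda^2}\sigma.
\]
As $M$ is symmetric, the $t$th term of $S$ equals $Q(w_{t-1}-\hat w)-Q(w_t-\hat w)-Q(w_{t-1}-w_t)$. Telescoping from $w_0=0$ and dropping nonpositive terms gives
\begin{equation}
S\le\frac{Q(\hat w)}T\le\frac{B^2}{\tau T}+\frac{m\norm a^2}{\sigma T}=\eps+\frac{\rho^2\norm\xi^2}{4n\eps},\label{eq:upper}
\end{equation}
because the step sizes make $B^2/(\tau T)=mn\rho^2/(\sigma T)=\eps$.

\subsection{Convergence of the risk}
Comparing \eqref{eq:lower} with \eqref{eq:upper}, we obtain, for arbitrary convex losses,
\begin{equation}
r(\bar\theta)+\frac1n\sum_{i=1}^n\Big(\ell_i(\bar u_i)+\frac{\rho^2\xi_i^2}{4\eps}\Big)\le F(\hat\theta)+\eps,\label{eq:key}
\end{equation}
where the coordinates of $\bar u$ and $\xi$ satisfy $\bar u_i+\xi_i=x_i^\T\bar\theta$.

\subsubsection{Lipschitz loss}
By \eqref{eq:lip} and the arithmetic--geometric mean inequality,
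\[
\ell_i(x_i^\T\bar\theta)\le\ell_i(\bar u_i)+\rho|\xi_i|\le\Big(\ell_i(\bar u_i)+\frac{\rho^2\xi_i^2}{4\eps}\Big)+\eps.
\]
Inserting this in \eqref{eq:key} proves \eqref{eq:rate-lip}.

\subsubsection{Square root Lipschitz loss}
By \eqref{eq:sqrt} and the Cauchy--Schwarz inequality,
\[
\ell_i(x_i^\T\bar\theta)\le\Big(\sqrt{\ell_i(\bar u_i)}+\frac{\rho|\xi_i|}2\Big)^2\le(1+\eps)\Big(\ell_i(\bar u_i)+\frac{\rho^2\xi_i^2}{4\eps}\Big).
\]
Inserting this in \eqref{eq:key} proves \eqref{eq:rate-signed}. When $r\ge0$, multiplying by $1+\eps$ gives \eqref{eq:rate-sqrt}.\qed

\end{document}
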